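\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}
\title[A L\'evy--Gromov form of Hoeffding's inequality]{A L\'evy--Gromov form of Hoeffding's inequality for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Hoeffding's inequality for diffusions in any dimension, reversible or not, whose stationary distribution satisfies an isoperimetric inequality. From every starting point, the tail of the time average of a $[0,1]$-valued function is at most $e$ times the tail of the occupation time of a half-line by a uniformly ergodic one-dimensional model diffusion. For concave symmetric isoperimetric functions, the bound is optimal up to this factor at every time horizon, level and mean. The proof has two parts: a rearrangement inequality for supermodular functionals of the path, which requires no symmetry of the state space, and the log-concavity of the tail of the model occupation time. We give two applications. The first identifies the Jacobi diffusion as the worst case under a positive lower bound on the Ricci curvature. The second is an explicit inequality for unbounded functions.
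\end{abstract}
\maketitle

\section{Introduction and main results}

Behind the inequality of \cite{H63} lies a comparison: among independent $[0,1]$-valued random variables with a common given mean, Bernoulli variables maximize the expectation of every convex function of the sum. \cite{B04} deduced that the tail of the sum at an integer is at most $e$ times the binomial tail. This bound is optimal up to a constant factor, and it restores the factor that exponential bounds miss \citep{T95}. For Markov processes, exponential bounds have been derived from uniform ergodicity \citep{GO02,CL19}, from the spectral gap \citep{L01,LP04,FJS21,LLZ24}, and from other functional inequalities and resolvent estimates \citep{GLWY09,GGW14,Z26}. These bounds are not tight up to a constant factor, even in the range of the central limit theorem.

Our starting point is the work of \cite{CL19}, who control the time averages of a one-dimensional diffusion by its average hitting time. They illustrate their bound on the Jacobi process and on the diffusion of \cite{KS99}. They note that it does not see the size of the set being visited, and they leave unbounded functions open. In higher dimension the average hitting time is infinite, since points are not hit. We show that one-dimensional diffusions nevertheless govern all dimensions, by playing the part of the Bernoulli variables. Under a curvature condition, the extremal process is precisely the one in their examples.

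We first fix notation. The state space $S$ is a connected Riemannian manifold which is complete without boundary, or compact with smooth boundary, or an interval with a smooth metric. Let $\pi=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth. Let $X=(X_t)_{t\geq0}$ be the diffusion with generator
$$\A:=\Delta-\nabla V\cdot\nabla+\zeta\cdot\nabla,$$
reflected at the accessible boundary. Here $\zeta$ is a bounded smooth vector field, tangent to the boundary, with $\mathrm{div}(e^{-V}\zeta)=0$. On an interval we take $\zeta=0$. The transition semigroup $P^t$ is associated with the form
$$\mathcal E(g,h):=\int_S\big(\nabla g\cdot\nabla h-h\,\zeta\cdot\nabla g\big)\,d\pi,\qquad g,h\in H^1(\pi).$$
The measure $\pi$ is stationary, $\int\zeta\cdot\nabla h\,d\pi=0$ for $h\in H^1(\pi)$, and $P^t(x,\cdot)\ll\pi$ for all $x$ and $t>0$. The adjoint semigroup $\hat P^t$ corresponds to $-\zeta$. We write $\Pb_x,\E_x$ when $X_0=x$, and $\E_\pi$ when $X_0\sim\pi$.

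Our assumption is the isoperimetric inequality
\begin{equation}\label{eq:iso}
\mathrm{Per}_\pi(A)\geq I(\pi(A))\qquad\text{for all Borel sets $A$ with }0<\pi(A)<1,
\end{equation}
where $\mathrm{Per}_\pi$ is the perimeter weighted by $e^{-V}$ and $I:(0,1)\to(0,\infty)$ is continuous. The \emph{model diffusion} $Z$ is the diffusion on $[0,1]$ with speed density $1$ and scale density $I^{-2}$, reflected at accessible endpoints. Its generator is
$$\A^Ig:=(I^2g')',$$
and its Dirichlet form is $\int_0^1I^2g'h'$ on the maximal domain. It is reversible with respect to the uniform distribution. We write $P_I^t$ for its semigroup, $\Pb^I_z,\E^I_z$ when $Z_0=z$, and $\E^I$ when $Z_0$ is uniform. Its average hitting time is
$$t_{av}:=\int_0^1\frac{z(1-z)}{I(z)^2}\,dz .$$
The condition $t_{av}<\infty$ is the criterion for uniform ergodicity of $Z$, and $t_{av}$ is then the sum of the reciprocals of the non-zero eigenvalues of $-\A^I$; see \cite{CM15}. In that case both endpoints are regular or entrance, so $Z$ can be started from $0$. For example, every compact $S$ of dimension $d$ satisfies \eqref{eq:iso} with $I(z)=c\min(z,1-z)^{1-1/d}$ for some $c>0$, and then $t_{av}<\infty$.

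We can now state our main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:iso} holds and $t_{av}<\infty$. Let $f:S\to[0,1]$ be a Borel function with $p:=\pi(f)\in(0,1)$. For any $x\in S$, $t>0$ and $\varepsilon\in\R$,
\begin{equation}\label{eq:main}
\Pb_x\left(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\geq\varepsilon\right)\leq e\,\Pb^I_0\left(\frac1t\int_0^t\1_{[0,p]}(Z_s)\,ds-p\geq\varepsilon\right).
\end{equation}
\end{theorem}

\begin{rk}[On optimality]
If $I$ is smooth, concave and symmetric about $1/2$, then $Z$ itself satisfies \eqref{eq:iso} \citep{Bo96}. Hence for all $t$, $\varepsilon$ and $p$, the supremum of the left side of \eqref{eq:main} over $X$, $x$ and $f$ lies between $1$ and $e$ times the probability on the right. The factor $e$ cannot be replaced by a number below $2$. Indeed, for $f\equiv p$ and $\varepsilon=0$ the left side is $1$, while the probability on the right tends to $1/2$ as $t\to\infty$ by the central limit theorem. We do not determine the best constant in $[2,e]$.
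\end{rk}

Theorem \ref{thm:main} rests on two further results. For a Borel function $f$ on $S$, let
$$f^*(z):=\inf\{y:\pi(f>y)\leq z\},\qquad 0<z<1,$$
be its nonincreasing rearrangement. For a nonincreasing function $\bar f$ on $(0,1)$, write $f\prec\bar f$ if $\int_0^mf^*\leq\int_0^m\bar f$ for all $m$, with equality at $m=1$. A function $\Phi$ is \emph{supermodular} if $\Phi(y)+\Phi(y')\leq\Phi(y\vee y')+\Phi(y\wedge y')$, where maxima and minima are taken coordinatewise.

\begin{theorem}\label{thm:comp}
Suppose that \eqref{eq:iso} holds.
\begin{enumerate}
\item[(i)] For any $0\leq t_1\leq\dots\leq t_n$, bounded Borel functions $f_1,\dots,f_n$ and continuous supermodular $\Phi:\R^n\to\R$,
$$\E_\pi\Phi\big(f_1(X_{t_1}),\dots,f_n(X_{t_n})\big)\leq\E^I\Phi\big(f_1^*(Z_{t_1}),\dots,f_n^*(Z_{t_n})\big).$$
\item[(ii)] For any $f\in L^1(\pi)$, $t>0$ and convex $\phi:\R\to\R$,
$$\E_\pi\phi\left(\int_0^tf(X_s)\,ds\right)\leq\E^I\phi\left(\int_0^tf^*(Z_s)\,ds\right).$$
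\item[(iii)] Suppose also that $t_{av}<\infty$, and let $f\in L^1(\pi)$ satisfy $\E^I_0\int_0^tf^*(Z_s)_+\,ds<\infty$. For any $x\in S$ and nondecreasing convex $\phi\geq0$,
$$\E_x\phi\left(\int_0^tf(X_s)\,ds\right)\leq\E^I_0\phi\left(\int_0^tf^*(Z_s)\,ds\right).$$
\end{enumerate}
If $f$ is bounded, then in (ii) and (iii) one may replace $f^*$ by any bounded nonincreasing $\bar f$ with $f\prec\bar f$.
\end{theorem}

\begin{theorem}\label{thm:lc}
Suppose that $t_{av}<\infty$. For any $p\in(0,1)$ and $t>0$, the function
$$r\longmapsto\Pb^I_0\left(\int_0^t\1_{[0,p]}(Z_s)\,ds>r\right)$$
is log-concave on $\R$.
\end{theorem}

\begin{rk}[On earlier rearrangement inequalities]
For Brownian motion on spaces of constant curvature, inequalities of the type in Theorem \ref{thm:comp} are due to \cite{BS01}, \cite{Mo02} and \cite{D05}; see also \cite{BH06}. Their proofs use reflections, which a general manifold does not have. Under \eqref{eq:iso} alone, the symmetrization method of \cite{Ta76} compares the semigroups \citep{Be86,ALT90}. Iterating that comparison handles products of nonnegative functions, and hence the exponential $\phi$ used in Chernoff bounds. Theorem \ref{thm:main} needs $\phi(y)=(y-c)_+$, for which this iteration is not available. The new step is to show that the comparison at two times already implies the comparison for all supermodular functionals. The supermodular orderings of Markov chains in \cite{HP00} and \cite{AR24} concern real-valued chains and impose stochastic monotonicity on both of them. Here only the model is monotone, and $f(X_t)$ need not be Markov.
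\end{rk}

\begin{rk}[On the starting point]
Every one-dimensional ergodic diffusion with smooth positive scale and speed densities takes the form of $Z$ in the coordinate given by its stationary distribution function. Theorem \ref{thm:lc} therefore applies to all such diffusions that are uniformly ergodic. It matters that the process starts at the endpoint: the tail of L\'evy's arcsine law is not log-concave.
\end{rk}

As our first application, we consider a closed manifold $S$ of dimension $d$ satisfying the curvature-dimension condition
\begin{equation}\label{eq:CD}
\mathrm{Ric}+\nabla^2V-\frac{dV\otimes dV}{N-d}\geq N-1
\end{equation}
for a real number $N\geq\max(d,2)$, with $V$ constant if $N=d$. Any positive lower bound can be brought to this form by scaling. Let $J$ be the Jacobi process on $[0,1]$ with generator
$$\A^J=\Big(\frac N2-Ny\Big)\frac{d}{dy}+y(1-y)\frac{d^2}{dy^2}.$$
The process $\arcsin(2J-1)$ has generator $\partial_y^2-(N-1)\tan(y)\,\partial_y$. Up to a linear time change, this is the diffusion of \cite{KS99}.

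\begin{corollary}\label{cor:jacobi}
Suppose that \eqref{eq:CD} holds. Let $f:S\to[0,1]$ have mean $p\in(0,1)$, and let $y_p$ be the $p$-quantile of the $\mathrm{Beta}(N/2,N/2)$ distribution. For any $x\in S$, $t>0$ and $r\in\R$,
$$\Pb_x\left(\int_0^tf(X_s)\,ds\geq r\right)\leq e\,\Pb\left(\int_0^t\1_{[0,y_p]}(J_s)\,ds\geq r\ \Big|\ J_0=0\right).$$
If $N$ is an integer, the probability on the right equals the left side when $\A=\Delta$ on the unit sphere $\mathbb S^N$ and $f$ is the indicator of a cap of measure $p$ centred at $x$.
\end{corollary}

To compare with spectral bounds, take $\varepsilon=y/\sqrt t$ in \eqref{eq:main} and let $t\to\infty$. The right side tends to $e$ times a Gaussian tail with variance
$$v(p)=2\int_0^1\frac{(z\wedge p-zp)^2}{I(z)^2}\,dz.$$
Under \eqref{eq:CD} with $N=2$ we have $I(z)^2=z(1-z)$. Then $v(1/2)=\log2-1/2\approx0.193$, and $v(p)\sim2p^2\log(1/p)$ as $p\to0$. The spectral gap, which is at least $2$, only gives the variance $p(1-p)$. Under the dimension-free condition $\mathrm{Ric}+\nabla^2V\geq1$, \eqref{eq:iso} holds with the Gaussian isoperimetric function \citep{BL96}. The model is then the Ornstein--Uhlenbeck process, for which $t_{av}=\infty$, and parts (i) and (ii) of Theorem \ref{thm:comp} apply.

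In our second application we give up the optimal constants in exchange for a closed formula, and we allow $f$ to be unbounded. For $f\in L^1(\pi)$, put
$$F(z):=\int_0^z\big(f^*(y)-\pi(f)\big)\,dy,\qquad\sigma_f:=\sup_{0<z<1}\frac{F(z)}{I(z)},\qquad B_f:=\int_0^1\frac{F(z)}{I(z)^2}\,dz.$$

\begin{corollary}\label{cor:unb}
Suppose that \eqref{eq:iso} holds, $t_{av}<\infty$, $0<\sigma_f<\infty$ and $B_f<\infty$. For any $\varepsilon>0$, $t>B_f/\varepsilon$ and $x\in S$,
$$\Pb_x\left(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\geq\varepsilon\right)\leq\exp\left\{-\frac{(t\varepsilon-B_f)^2}{4\sigma_f^2\,t}\right\}.$$
Under \eqref{eq:CD}, $\sigma_f$ and $B_f$ are finite whenever $\sup_{y>0}y^N\pi(|f|>y)<\infty$. If $I$ is concave and $f=\1_A$ with $\pi(A)=p\in(0,1)$, then $\sigma_f=p(1-p)/I(p)$ and $B_f\leq t_{av}$.
\end{corollary}

Section \ref{sec:proofs} contains the proofs. We first deduce Theorem \ref{thm:main} from Theorems \ref{thm:comp} and \ref{thm:lc}. We then prove these two theorems, and finally the corollaries.

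\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
The passage from convex comparison to tails follows \cite{P98} and \cite{B04}. Let $T=\int_0^tf(X_s)\,ds$ under $\Pb_x$, and let $\bar T=\int_0^t\1_{[0,p]}(Z_s)\,ds$ under $\Pb^I_0$. Put $\Lambda(r)=\Pb(\bar T>r)$. Since $f\prec\1_{[0,p]}$, Theorem \ref{thm:comp} gives
\begin{equation}\label{eq:stop}
\E(T-c)_+\leq\E(\bar T-c)_+=\int_c^\infty\Lambda(y)\,dy,\qquad c\in\R.
\end{equation}
Let $r_0$ be the essential supremum of $\bar T$, and let $r<r_0$. We may assume $\Lambda(r)<1$. By Theorem \ref{thm:lc}, there is $\theta$ such that $\Lambda(y)\leq\Lambda(r)e^{-\theta(y-r)}$ for all $y$. Since $\Lambda(-\infty)=1$, we have $\theta>0$. Markov's inequality and \eqref{eq:stop} with $c=r-1/\theta$ give
$$\Pb(T\geq r)\leq\theta\,\E(T-c)_+\leq\theta\Lambda(r)\int_c^\infty e^{-\theta(y-r)}\,dy=e\Lambda(r).$$
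Letting $r\uparrow r_0$ gives $\Pb(T\geq r_0)\leq e\,\Pb(\bar T\geq r_0)$. For $r>r_0$, \eqref{eq:stop} with $c=r_0$ shows that $\Pb(T\geq r)=0$. Now take $r=t(p+\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:comp}}
We use two standard facts. First, copies of $Z$ with ordered starting points can be coupled so that they stay ordered, by letting them coalesce when they meet. We call this the monotone coupling. Second, integration by parts gives Hardy's lemma: if $g\prec\bar g$ and $a$ is bounded and nonincreasing, then
\begin{equation}\label{eq:hardy}
\int_0^1a\,g^*\leq\int_0^1a\,\bar g.
\end{equation}

The first lemma is the comparison of semigroups by Talenti's method. We include a proof in our setting.

\begin{lemma}\label{lem:two}
Let $g\in L^2(\pi)$, and let $\bar g\in L^2(0,1)$ be nonincreasing with $g\prec\bar g$. Then $P_I^t\bar g$ is nonincreasing, $P^tg\prec P^t_I\bar g$ and $\hat P^tg\prec P^t_I\bar g$.
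\end{lemma}

\begin{proof}
We have $(1-t\A/n)^{-n}\to P^t$ strongly, and likewise for $\A^I$. The relation $\prec$ is preserved under $L^1$ limits. It therefore suffices to show, for $\delta>0$, that $\bar u=(1-\delta\A^I)^{-1}\bar g$ is nonincreasing and that $u=(1-\delta\A)^{-1}g$ satisfies $u\prec\bar u$. The same argument with $-\zeta$ treats $\hat P^t$. Let $U,\bar U,\bar G$ be the primitives of $u^*,\bar u,\bar g$ that vanish at $0$. They agree at $1$.

Testing the equation for $\bar u$ against functions that are constant near each endpoint gives
\begin{equation}\label{eq:Ubar}
\delta I^2\bar U''=\bar U-\bar G.
\end{equation}
As $\bar G$ is concave, $\bar U-\bar G$ is convex on any component of $\{\bar U>\bar G\}$. It also vanishes at both ends of the component, so this set is empty. Thus $\bar U\leq\bar G$, and $\bar u$ is nonincreasing by \eqref{eq:Ubar}.

Fix $0<m_1<m_2<1$, put $s_i=u^*(m_i)$, and suppose that $s_1>s_2$. For $s_2<s<s_1$ we have $\pi(u>s)\in[m_1,m_2]$. Test the equation for $u$ against $h=(u\wedge s_1-s_2)_+$. The drift term vanishes, because $h\nabla u$ is the gradient of a Lipschitz function of $u$. Hence
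$$\delta\int|\nabla h|^2d\pi=\int(g-u)h\,d\pi=\int_{s_2}^{s_1}\!\int_{\{u>s\}}(g-u)\,d\pi\,ds\leq(s_1-s_2)\max_{[m_1,m_2]}(\bar G-U).$$
On the other hand, $\nabla h=0$ a.e.\ outside $\{s_2<u<s_1\}$, a set of measure at most $m_2-m_1$. The Cauchy--Schwarz inequality, the coarea formula and \eqref{eq:iso} yield
$$(m_2-m_1)\int|\nabla h|^2d\pi\geq\left(\int|\nabla h|\,d\pi\right)^2\geq(s_1-s_2)^2\min_{[m_1,m_2]}I^2.$$
It follows that $u^*$ is locally Lipschitz and that $-\delta I^2U''\leq(\bar G-U)_+$ a.e. On $\{U>\bar U\}$ the right side is at most $\bar G-\bar U=-\delta I^2\bar U''$. So $U-\bar U$ is convex on each component of this set, and the set is empty as before.
\end{proof}

The second lemma is the greedy bound of \cite{E70}. Let $L=\prod_{j=1}^k\{0,\dots,m_j\}$, and let $0=y^0<y^1<\cdots$ be a maximal chain in $L$. Each step of the chain raises one coordinate by one. Let $i(j,l)$ be the step at which coordinate $j$ reaches $l$.

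\begin{lemma}\label{lem:greedy}
Let $w$ be supermodular on $L$, and put $a_{jl}=w(y^{i(j,l)})-w(y^{i(j,l)-1})$. Then
$$w(y)\leq w(0)+\sum_{j=1}^k\sum_{l=1}^{m_j}a_{jl}\1_{\{y_j\geq l\}},\qquad y\in L,$$
with equality when $y$ belongs to the chain.
\end{lemma}

\begin{proof}
Write $w(y)-w(0)=\sum_i[w(y\wedge y^i)-w(y\wedge y^{i-1})]$. The term with $i=i(j,l)$ vanishes if $y_j<l$. If $y_j\geq l$, it is at most $a_{jl}$, by supermodularity applied to $y\wedge y^i$ and $y^{i-1}$. Equality on the chain is clear.
\end{proof}

Taking expectations gives the inequality of \cite{Lo53}: among $L$-valued random vectors $Y$ with given marginals, $\E w(Y)$ is largest for the one that takes its values in a chain.

\medskip\noindent\emph{Proof of (i).}
By uniform approximation, we may assume that each $f_j$ takes finitely many values. We label these increasingly as $0,\dots,m_j$, and let $\Phi$ be any supermodular function on the product of these sets. We use induction on the number of distinct times. If there is only one, the claim is Lorentz's inequality.

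Otherwise, by stationarity, we may suppose that $0=t_1=\dots=t_k<t_{k+1}=s$. Write $\mathbf f=(f_1,\dots,f_k)$, and for $y\in L$ define
\begin{align*}
u(x,y)&=\E_x\Phi\big(y,f_{k+1}(X_{t_{k+1}-s}),\dots,f_n(X_{t_n-s})\big),\\
v(z,y)&=\E^I_z\Phi\big(y,f^*_{k+1}(Z_{t_{k+1}-s}),\dots,f^*_n(Z_{t_n-s})\big).
\end{align*}
Both are supermodular in $y$. By the Markov property, we have to prove
\begin{equation}\label{eq:goal}
\E_\pi u\big(X_s,\mathbf f(X_0)\big)\leq\E^Iv\big(Z_s,\mathbf f^*(Z_0)\big),
\end{equation}
where vectors are rearranged coordinate by coordinate. The induction hypothesis gives, for \emph{every} measurable $\mathbf q:S\to L$,
\begin{equation}\label{eq:IH}
\int_Su(x,\mathbf q(x))\,\pi(dx)\leq\int_0^1v(z,\mathbf q^*(z))\,dz.
\end{equation}

The idea is to replace the past $\mathbf f(X_0)$ by a randomized function of the present $X_s$. Put
$$g_{jl}(x)=\hat P^s\1_{\{f_j\geq l\}}(x)=\Pb_\pi\big(f_j(X_0)\geq l\mid X_s=x\big).$$
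For $\omega\in(0,1)$, let $\mathbf q^\omega(x)$ have coordinates $q_j^\omega(x)=\sum_l\1_{\{g_{jl}(x)>\omega\}}$. When $\omega$ is uniform, $\mathbf q^\omega(x)$ takes values in a chain, and its marginals are those of $\mathbf f(X_0)$ given $X_s=x$. We apply Lorentz's inequality conditionally on $X_s$, and then \eqref{eq:IH} for each $\omega$. This gives
\begin{equation}\label{eq:step1}
\E_\pi u\big(X_s,\mathbf f(X_0)\big)\leq\int_0^1\!\!\int_Su(x,\mathbf q^\omega(x))\,\pi(dx)\,d\omega\leq\int_0^1\!\!\int_0^1v\big(z,(\mathbf q^\omega)^*(z)\big)\,dz\,d\omega.
\end{equation}

Choose a maximal chain in $L$ that contains the range of $\mathbf f^*$. Let $a_{jl}(z)$ be the coefficients of Lemma \ref{lem:greedy} for $w=v(z,\cdot)$. For $y'\geq y$, the function $\Phi(y',\cdot)-\Phi(y,\cdot)$ is nondecreasing. Since each $f^*_i$ is nonincreasing, the monotone coupling shows that $a_{jl}$ is nonincreasing in $z$. Moreover,
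$$(q_j^\omega)^*(z)\geq l\iff z<\pi(g_{jl}>\omega)\iff g_{jl}^*(z)>\omega.$$
We now use Lemma \ref{lem:greedy}, and then Lemma \ref{lem:two} with \eqref{eq:hardy}. The right side of \eqref{eq:step1} is at most
\begin{align*}
\int_0^1v(z,0)\,dz+\sum_{j,l}\int_0^1a_{jl}\,g^*_{jl}
&\leq\int_0^1v(z,0)\,dz+\sum_{j,l}\int_0^1a_{jl}\,P^s_I\1_{\{f_j^*\geq l\}}\\
&=\E^I\Big[v(Z_s,0)+\sum_{j,l}a_{jl}(Z_s)\1_{\{f^*_j(Z_0)\geq l\}}\Big].
\end{align*}
The equality uses the reversibility of $Z$. As $\mathbf f^*(Z_0)$ lies on the chain, the last expression equals the right side of \eqref{eq:goal}. This proves (i).

\medskip\noindent\emph{Proof of (ii) and (iii).}
It suffices to treat $\phi(y)=(y-c)_+$. For (ii), this uses the equality of the means of the two integrals. First let $f$ be bounded, and let $\bar f$ be bounded and nonincreasing with $f\prec\bar f$. We claim that, for every bounded $\rho\geq0$ on $S$,
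\begin{equation}\label{eq:rho}
\E_\pi\left[\rho(X_0)\,\phi\left(\int_0^tf(X_s)\,ds\right)\right]\leq\E^I\left[\rho^*(Z_0)\,\phi\left(\int_0^t\bar f(Z_s)\,ds\right)\right].
\end{equation}
By stationarity and the strong continuity of the semigroups, the Riemann sums with step $\delta=t/n$ converge to the integrals in $L^1$. It is therefore enough to prove \eqref{eq:rho} for these sums. The function $(y_0,\dots,y_n)\mapsto(y_0)_+\,\phi(\delta y_1+\dots+\delta y_n)$ is supermodular, so (i) gives the claim with $f^*$ in place of $\bar f$.

We then replace $f^*$ by $\bar f$ at one time $i\delta$ after another. Let $Y$ be the sum of the other terms, each of which is a nonincreasing function of the position of $Z$. By convexity of $\phi$, the replacement changes the expectation by at least $\delta\int_0^1a(\bar f-f^*)$, where
$$a(z)=\E^I\big[\rho^*(Z_0)\1_{\{Y+\delta f^*(z)>c\}}\mid Z_{i\delta}=z\big].$$
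Given $Z_{i\delta}=z$, the future and the reversed past are independent copies of $Z$ started from $z$. So $a$ is nonincreasing by the monotone coupling, and the change is nonnegative by \eqref{eq:hardy}. This proves \eqref{eq:rho}.

Taking $\rho=1$ gives (ii) for bounded $f$. Truncation gives it for $f\in L^1(\pi)$, since $\phi$ is Lipschitz.

For (iii), put $C=\E^I_0\phi(\int_0^t\bar f(Z_s)\,ds)$. By the monotone coupling, the right side of \eqref{eq:rho} is at most $\pi(\rho)C$. Hence $\E_x\phi(\int_0^tf(X_s)\,ds)\leq C$ for $\pi$-a.e.\ $x$. Since $P^\delta(x,\cdot)\ll\pi$, we obtain
$$\E_x\phi\left(\int_\delta^{t+\delta}f(X_s)\,ds\right)\leq C\qquad\text{for every }x\in S,\ \delta>0.$$
Letting $\delta\to0$ proves (iii) for bounded $f$. Monotone convergence extends it to $f$ bounded below. In particular $\E_x\int_0^tf(X_s)_+\,ds<\infty$ under the hypothesis of (iii). The general case follows by dominated convergence from $f\vee(-n)$, with $\phi(-\infty)=0$. \qed

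\subsection{Proof of Theorem \ref{thm:lc}}
We reduce the theorem to a statement about a process that alternates between two states, ``on'' and ``off''. Below, $E,E_1,E_2,\dots$ are independent standard exponential variables.

\begin{proposition}\label{prop:onoff}
Let $\mu>0$ and $H=E/\mu+H'$, where $H'\geq0$ is independent of $E$ and has a log-concave, possibly degenerate, law. Let $\xi_i$ be i.i.d.\ mixtures of exponentials with rates in $[\mu,\infty)$, and let $\eta_i$ be i.i.d.\ mixtures of exponentials. Assume that $H$ and the two sequences are independent. Consider a process that is on for a time $H$, off for $\eta_1$, on for $\xi_1$, off for $\eta_2$, and so on. If $T$ is its total on-time in $[0,t]$, then $a\mapsto\Pb(T>a)$ is log-concave on $\R$.
\end{proposition}

Related inductions appear in \cite{Sh88} and in \cite{BSF21}, who study random sums with a log-concave number of terms. In our case only the tail, or the distribution function, of the number of terms is log-concave.

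\begin{proof}
For $a\in\R$ and $b>0$, let
$$N^+(a)=\min\{n\geq0:H+\xi_1+\dots+\xi_n>a\},\quad N^-(b)=\max\{n\geq0:\eta_1+\dots+\eta_n\leq b\}.$$
Put $K_n(a)=\Pb(H+\xi_1+\dots+\xi_n>a)$ and $G_n(b)=\Pb(\eta_1+\dots+\eta_n\leq b)$, so that $K_n(a)=\Pb(N^+(a)\leq n)$ and $G_n(b)=\Pb(N^-(b)\geq n)$. For $a\geq0$, the on-time first exceeds $a$ at time $a+\eta_1+\dots+\eta_{N^+(a)}$. Hence $\Pb(T>a)=\Psi(a,t-a)$ for all $a<t$, where
$$\Psi(a,b):=\Pb\big(N^+(a)\leq N^-(b)\big)=\E K_{N^-(b)}(a)=\E G_{N^+(a)}(b).$$
Weak approximation of the mixing measures gives pointwise convergence of $\Psi$. So we may assume that both mixtures are finite, and that the rates of $\xi$ are strictly larger than $\mu$. Write $g_\xi,g_\eta$ for the densities and $\bar G_\xi,\bar G_\eta$ for the survival functions. We show that $\Psi$ is totally positive of order two and log-concave in each variable.

\medskip\noindent\emph{Step 1: properties of $G_n$ and $K_n$.}
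Independent sums preserve the log-concavity of survival functions \citep{BMP63}, and by reflection that of distribution functions. A mixture of exponentials has a concave distribution function on $[0,\infty)$. Thus $G_n$ is log-concave.

The density of $E/\mu+\xi_1+\dots+\xi_n$ is proportional to $e^{-\mu a}\,\Pb(\hat\xi_1+\dots+\hat\xi_n\leq a)$, where the $\hat\xi_i$ are i.i.d.\ with density proportional to $e^{\mu y}g_\xi(y)$. The $\hat\xi_i$ are again mixtures of exponentials, so this density is log-concave. By Pr\'ekopa's theorem, $K_n$ is log-concave on $\R$.

Now consider the identities
$$\frac{G_{n+1}(b)}{G_n(b)}=\E\frac{G_n(b-\eta_1)}{G_n(b)},\qquad\frac{K_{n+1}(a)}{K_n(a)}=\E\frac{K_n(a-\xi_1)}{K_n(a)}.$$
By log-concavity, these ratios are nondecreasing in $b$ and in $a$ respectively. Consequently $G_n(b-y)/G_n(b)$ and $K_n(a-y)/K_n(a)$ are nonincreasing in $n$ for $y\geq0$. The same identities then show that the sequences $(G_n(b))_n$ and $(K_n(a))_n$ are log-concave.

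\medskip\noindent\emph{Step 2: total positivity.}
We use the following inequality of \cite{Ca88}. Let $N,N'$ be integer-valued, and suppose that $\Pb(N'\geq n)/\Pb(N\geq n)$ is nondecreasing where the denominator is positive. If $U\geq0$ and $\psi$ are bounded and nondecreasing, then
\begin{equation}\label{eq:hr}
\E[(\psi U)(N)]\,\E U(N')\leq\E[(\psi U)(N')]\,\E U(N).
\end{equation}
To check it, reduce to $\psi=\1_{[m,\infty)}$ and expand $U$ in indicators of half-lines. What remains is
$$\Pb(N\geq k)\,\Pb(j\leq N'<m)\leq\Pb(N'\geq k)\,\Pb(j\leq N<m),\qquad j<m\leq k,$$
which follows from the assumed monotonicity.

By Step 1, the hypothesis holds for $(N,N')=(N^-(b),N^-(b'))$ when $b<b'$. It also holds for $(N,N')=(-N^+(a'),-N^+(a))$ when $a<a'$. Using the first pair with $U(n)=K_n(a)$ and $\psi(n)=K_n(a')/K_n(a)$, we obtain
\begin{equation}\label{eq:TP2}
\Psi(a',b)\,\Psi(a,b')\leq\Psi(a',b')\,\Psi(a,b),\qquad a<a',\ b<b'.
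\end{equation}

\medskip\noindent\emph{Step 3: $\Psi$ is log-concave in $b$.}
Fix $a$ and an integer $m$. The sequence $W_n=K_{n\wedge m}(a)$ is positive, nondecreasing and log-concave. Put $M_k(b)=\E W_{k+N^-(b)}$. Then $M_0\to\Psi(a,\cdot)$ as $m\to\infty$, so it suffices to show that each $M_k$ is log-concave. We use downward induction from the constant function $M_m$.

The functions $M_k$ are smooth, positive and nondecreasing on $[0,\infty)$, and
$$M_k(0)=W_k,\qquad M_k=W_k\bar G_\eta+g_\eta*M_{k+1},$$
where $*$ denotes convolution on $[0,\infty)$. By \eqref{eq:hr} with $U(n)=W_{k+n}$ and $\psi(n)=-W_{k+n+1}/W_{k+n}$, the ratio $M_{k+1}/M_k$ is nonincreasing.

Suppose that $M_{k+1}$ is log-concave. Fix $b>0$, and set $\gamma=M_k'(b)/M_k(b)$ and $y_j=M_j'-\gamma M_j$. Then $y_k(b)=0$, and we must show that $y_k'(b)\leq0$. Write $y_{k+1}=M_{k+1}\cdot((\log M_{k+1})'-\gamma)$. The first factor is positive and nondecreasing. The second is nonincreasing, and it is nonpositive at $b$ because $M_{k+1}/M_k$ is nonincreasing. Therefore
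\begin{equation}\label{eq:y1}
y_{k+1}(b)\leq0,\qquad y_{k+1}(b-s)\geq y_{k+1}(b)\quad(0\leq s\leq b).
\end{equation}
The recursion gives
$$y_k=g_\eta*y_{k+1}+(W_{k+1}-W_k)g_\eta-\gamma W_k\bar G_\eta.$$
Let $\kappa=g_\eta(b)/\bar G_\eta(b)$. The hazard rate $g_\eta/\bar G_\eta$ of a mixture of exponentials is nonincreasing, so $g_\eta'\leq-g_\eta^2/\bar G_\eta\leq-\kappa g_\eta$ on $[0,b]$. Apply $\partial+\kappa$ to the last display at the point $b$. The third term contributes $0$, and the second contributes a nonpositive amount. By \eqref{eq:y1},
\begin{align*}
y_k'(b)&\leq g_\eta(0)y_{k+1}(b)+\int_0^b(g_\eta'+\kappa g_\eta)(s)\,y_{k+1}(b-s)\,ds\\
&\leq y_{k+1}(b)\left(g_\eta(b)+\kappa\int_0^bg_\eta(s)\,ds\right)\leq0.
\end{align*}

\medskip\noindent\emph{Step 4: $\Psi$ is log-concave in $a$.}
Adding $H'$ convolves $\Psi(\cdot,b)$ with a log-concave law. By Pr\'ekopa's theorem we may therefore assume $H'=0$. Fix $b$ and $m$, and now let $W_n=G_n(b)\1_{\{n\leq m\}}$, which is nonincreasing and log-concave. For $k\leq m$, put
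$$M_k(a)=\E W_{k+N^+(a)}=\sum_{n\geq0}(W_{k+n}-W_{k+n+1})K_n(a).$$
Again $M_0\to\Psi(\cdot,b)$ as $m\to\infty$. Each $M_k$ is positive, continuous and nonincreasing, and equals $W_k$ on $(-\infty,0]$. So it is enough to prove log-concavity on $[0,\infty)$. There we have $M_m(a)=W_me^{-\mu a}$ and
$$M_k(a)=(W_k-W_{k+1})e^{-\mu a}+W_{k+1}\bar G_\xi(a)+(g_\xi*M_{k+1})(a).$$
Each $K_n$ is a mixture of translates of $\min(1,e^{-\mu a})$, so $e^{\mu a}M_k(a)$ is nondecreasing. Also, $M_{k+1}/M_k$ is nonincreasing. This follows from \eqref{eq:hr} for $-N^+$, with $U(-n)=W_{k+n}$, $\psi(-n)=W_{k+n+1}/W_{k+n}$ and $0/0=0$.

Suppose that $M_{k+1}$ is log-concave. Fix $a>0$, and set $\gamma=M_k'(a)/M_k(a)\leq0$ and $y_j=M_j'-\gamma M_j$. The argument for \eqref{eq:y1}, with $e^{\mu\cdot}M_{k+1}$ as the nondecreasing factor, gives
$$y_{k+1}(a)\leq0,\qquad y_{k+1}(a-s)\geq e^{\mu s}y_{k+1}(a)\quad(0\leq s\leq a).$$
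The recursion now reads
$$y_k=g_\xi*y_{k+1}-\gamma W_{k+1}\bar G_\xi-(\mu+\gamma)(W_k-W_{k+1})e^{-\mu\cdot}.$$
All rates of $\xi$ are at least $\mu$, so $g_\xi'+\mu g_\xi\leq0$ and $\bar G_\xi'+\mu\bar G_\xi\leq0$. Applying $\partial+\mu$ at the point $a$, where $y_k(a)=0$, we find
\begin{align*}
y_k'(a)&\leq g_\xi(0)y_{k+1}(a)+\int_0^a(g_\xi'+\mu g_\xi)(s)\,y_{k+1}(a-s)\,ds\\
&\leq y_{k+1}(a)\,e^{\mu a}g_\xi(a)\leq0.
\end{align*}
This completes the downward induction.

\medskip\noindent\emph{Step 5: conclusion.}
Let $a+b=t$ and $0<h<b$. By \eqref{eq:TP2},
\begin{align*}
\Psi(a+h,b-h)\,\Psi(a,b)&\leq\Psi(a+h,b)\,\Psi(a,b-h),\\
\Psi(a-h,b+h)\,\Psi(a,b)&\leq\Psi(a-h,b)\,\Psi(a,b+h).
\end{align*}
Multiplying these and using Steps 3 and 4 gives
$$\Psi(a+h,b-h)\,\Psi(a-h,b+h)\leq\Psi(a,b)^2.$$
Thus the monotone function $\Pb(T>a)$ is log-concave on $(-\infty,t)$. It vanishes on $[t,\infty)$, so it is log-concave on $\R$.
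\end{proof}

We return to $Z$. Fix $q\in(p,1)$, and let $\tau_y$ be the hitting time of $y$. Define $H$ and $\xi$ to have the laws of $\int_0^{\tau_q}\1_{[0,p]}(Z_s)\,ds$ under $\Pb^I_0$ and $\Pb^I_p$ respectively. Define $\eta$ to have the law of $\int_0^{\tau_p}\1_{[q,1]}(Z_s)\,ds$ under $\Pb^I_q$. The next lemma belongs to the classical spectral theory of one-dimensional diffusions \citep{K80,KW82}. We give the short argument.

\begin{lemma}\label{lem:laws}
The laws of $H$, $\xi$ and $\eta$ satisfy the assumptions of Proposition \ref{prop:onoff}.
\end{lemma}

\begin{proof}
For $\alpha\in\mathbb C$, let $\varphi_\alpha$ solve
$$\varphi_\alpha(z)=1+\alpha\int_0^z\frac1{I(y)^2}\int_0^{y\wedge p}\varphi_\alpha(w)\,dw\,dy,\qquad0\leq z\leq q.$$
Iteration shows that $\varphi_\alpha(z)$ is entire in $\alpha$. Its modulus is at most $\exp(|\alpha|\int_0^qyI(y)^{-2}dy)$, and the integral here is finite because $t_{av}<\infty$. For $\alpha>0$, the Feynman--Kac formula gives
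$$u_\alpha(z):=\E^I_z\exp\left(-\alpha\int_0^{\tau_q}\1_{[0,p]}(Z_s)\,ds\right)=\frac{\varphi_\alpha(z)}{\varphi_\alpha(q)}.$$

Put $R=\int_p^qI^{-2}$. Let $\mathcal B$ be the self-adjoint operator on $L^2(0,p)$ associated with the form
$$\mathcal Q(g,h)=\int_0^pI^2g'h'+g(p)h(p)/R$$
on its maximal domain. On $[p,q]$, the function $I^2u_\alpha'$ is constant and equals $(1-u_\alpha(p))/R$. Near $0$ it is $O(z)$. Integration by parts therefore gives
$$\mathcal Q(u_\alpha,h)+\alpha\langle u_\alpha,h\rangle=h(p)/R=\mathcal Q(1,h),$$
so $u_\alpha=1-\alpha(\mathcal B+\alpha)^{-1}1$. If $\nu$ is the spectral measure of $\mathcal B$ at the function $1$, then
$$\E e^{-\alpha\xi}=u_\alpha(p)=R\,\mathcal Q(1,u_\alpha)=\int\frac{\lambda}{\lambda+\alpha}\,R\lambda\,\nu(d\lambda).$$
The measure $R\lambda\,\nu(d\lambda)$ has mass $R\,\mathcal Q(1,1)=1$. Hence $\xi$ is a mixture of exponentials. The same argument at the other endpoint applies to $\eta$.

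If $\varphi_\alpha(q)=0$, then $\int_0^qI^2|\varphi_\alpha'|^2+\alpha\int_0^p|\varphi_\alpha|^2=0$, so $\alpha$ is real and negative. Hadamard's theorem gives
$$\varphi_\alpha(q)=e^{c\alpha}\prod_j(1+\alpha/\mu_j)e^{-\alpha/\mu_j},\qquad0<\mu_1\leq\mu_2\leq\cdots,\quad\sum_j\mu_j^{-2}<\infty.$$
Since $\E e^{-\alpha H}=1/\varphi_\alpha(q)$, the variable $H$ has the law of $c+\sum_j(E_j-1)/\mu_j$. By the strong Markov property at $\tau_p$, $H$ is stochastically larger than $\xi$. In particular $H$ is unbounded, so the sum is not empty. Put $\mu=\mu_1$ and $H'=H-E_1/\mu_1$. The law of $H'$ is log-concave, as a limit of convolutions of log-concave laws, and $H'\geq0$ because $H\geq0$. Finally, $\E e^{\theta\xi}\leq\E e^{\theta H}<\infty$ for $0<\theta<\mu$. This forces the rates of $\xi$ to lie in $[\mu,\infty)$.
\end{proof}

To finish the proof of Theorem \ref{thm:lc}, start $Z$ at $0$ and delete the time it spends in $(p,q)$. Call the process on when it is in $[0,p]$ and off when it is in $[q,1]$. By the strong Markov property at the successive passages to $q$ and back to $p$, this is the process of Proposition \ref{prop:onoff}, with the laws of Lemma \ref{lem:laws}. Its on-time in $[0,t]$ is
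$$T^q=\int_0^{\sigma^q}\1_{[0,p]}(Z_s)\,ds,\qquad\sigma^q=\inf\left\{y:\int_0^y\1_{\{Z_s\notin(p,q)\}}\,ds>t\right\}.$$
So $T^q$ has a log-concave survival function. As $q\downarrow p$, the time spent in $(p,q)$ during any bounded interval tends to $0$. Hence $\sigma^q\downarrow t$ and $T^q\to\int_0^t\1_{[0,p]}(Z_s)\,ds$ almost surely. Log-concavity of the survival function is preserved under weak limits, and the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:jacobi}}
Let $k_N$ be the probability density proportional to $\cos^{N-1}y$ on $(-\pi/2,\pi/2)$, and let $F_N$ be its distribution function. Under \eqref{eq:CD}, the L\'evy--Gromov inequality in its weighted form \citep{Gr80,Mi15} states that \eqref{eq:iso} holds with $I=k_N\circ F_N^{-1}$. This function is comparable to $\min(z,1-z)^{1-1/N}$, so $t_{av}<\infty$.

By the chain rule, $Y=F_N^{-1}(Z)$ has generator $\partial_y^2-(N-1)\tan(y)\,\partial_y$, and $J=(1+\sin Y)/2$ has generator $\A^J$. The map $Z\mapsto J$ is increasing and sends the uniform law to $\mathrm{Beta}(N/2,N/2)$. Therefore $\{Z\leq p\}=\{J\leq y_p\}$, and Theorem \ref{thm:main} gives the inequality. On $\mathbb S^N$, the process $(1-\cos\mathrm{dist}(x,X_s))/2$ has generator $\A^J$ and starts from $0$ under $\Pb_x$. This proves the last assertion. \qed

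\subsection{Proof of Corollary \ref{cor:unb}}
First let $f$ be bounded. As in \cite{CL19}, we use the Poisson equation, but now for the model. The function $\hat f(z)=\int_z^1F/I^2$ takes values in $[0,B_f]$ and solves $-\A^I\hat f=f^*-\pi(f)$. For $\theta>0$, put $w=e^{\theta\hat f}$. Then $I^2w'=-\theta Fw$ vanishes at both endpoints, and
$$\A^Iw+\theta\big(f^*-\pi(f)\big)w=\theta^2(F/I)^2w\leq\theta^2\sigma_f^2\,w.$$
Hence $w(Z_t)\exp\{\theta\int_0^t(f^*(Z_s)-\pi(f))\,ds-\theta^2\sigma_f^2t\}$ is a supermartingale. Since $1\leq w\leq e^{\theta B_f}$, Theorem \ref{thm:comp}(iii) gives
\begin{equation}\label{eq:mgf}
\E_x\exp\left\{\theta\int_0^t\big(f(X_s)-\pi(f)\big)\,ds\right\}\leq\exp\{\theta B_f+\theta^2\sigma_f^2t\}.
\end{equation}

For general $f$, the identity
$$F(z)=\int_0^z\!\int_z^1\big(f^*(y)-f^*(y')\big)\,dy'\,dy$$
shows that truncating $f$ from above or below does not increase $F$. Applying \eqref{eq:mgf} to $f_+\wedge n$ shows that $\int_0^tf(X_s)_+\,ds<\infty$ almost surely. Fatou's lemma along $(-n)\vee(f\wedge n)$ then gives \eqref{eq:mgf} for $f$. Markov's inequality with $\theta=(t\varepsilon-B_f)/(2\sigma_f^2t)$ proves the tail bound.

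Under \eqref{eq:CD}, the weak $L^N$ condition gives $|f^*(z)|\leq C\min(z,1-z)^{-1/N}$. It follows that $F\leq C'I$ and $B_f\leq\sigma_f\int_0^1dz/I(z)<\infty$. Finally, for $f=\1_A$ we have $F(z)=z\wedge p-zp\leq z(1-z)$, so $B_f\leq t_{av}$. If $I$ is concave, then $z/I(z)$ is nondecreasing and $(1-z)/I(z)$ is nonincreasing, so $F/I$ is largest at $z=p$. \qed

\end{document}
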